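# How Many Auxiliary Covariates Does Sure Screening Need When Data Are Missing at Random?

Claude

*Autonomous unpublished manuscript*

**Abstract** When covariates have missing values, each marginal correlation used in screening can be estimated with the help of a few auxiliary covariates. We ask how many are needed to screen at the complete-data rate. We assume $n$ normal observations of $d$ covariates, with $\log d\le n/(\log n)^2$, and a fully observed response. Covariate values go missing independently, with probabilities that depend only on the response and are bounded away from 0 and 1. With complete data one can screen correlations of order $w/\sqrt n$, where $w$ is the Gaussian width of the covariates given the response. Suppose now that each decision may use $\eta$ auxiliary covariates, fixed in advance. We show that the worst-case threshold over designs of width at most $w\in[1,\sqrt{\log d}]$ is, uniformly in $\eta$, of order

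$$\frac{w}{\sqrt n}\cdot\frac{\Lambda^{1/2}}{\min\{\eta+1,\,1+\log\Lambda\}},\qquad \Lambda=\Big(\frac{\log d}{w^2}\Big)^{1/(\eta+1)} .$$

For bounded $w$, the complete-data rate thus takes on the order of $\log\log d$ auxiliary covariates in the worst case. A polynomial-time two-stage method attains the bound without knowing the design. For fixed $\eta$ we also find the order of the threshold for every design. When $\eta=0$ it is $\sqrt{\log d/n}$, however strongly the covariates are correlated.

**Keywords** auxiliary variables · correlation coefficient · generic chaining · missing at random · ultrahigh dimensionality

## 1 Introduction

Genetic studies record far more variables than subjects, and neighboring markers often carry nearly the same information. A common first step is Sure Independence Screening [9], which keeps the covariates most correlated with the response. It is limited by the largest correlation that arises by chance [10]. Among $d$ independent covariates this is of order $\sqrt{\log d/n}$. Among dependent ones it is of order $w/\sqrt n$, where $w$ is the expected maximum of the standardized covariates in absolute value. The width $w$ can stay bounded as $d$ grows, and $w^2$ plays the role of the logarithm of an effective number of tests [18].

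Zambom and Matthews [22] studied screening when covariate values are missing at random. Their first method uses Anderson's [2] maximum likelihood estimator of each correlation. Their Two-Stage method adds to each likelihood up to $\eta$ covariates that are correlated with the target, with $\eta=10$ in the simulations. They offer a reduced effective dimension as an explanation of the better results under strong correlation, and in some such designs the Two-Stage method comes close to screening with no missing values. Their theory covers the first method only, through a union bound over all $d$ covariates.

This suggests a question. Does the benefit of a small effective dimension survive missing data, and if not, how many auxiliary covariates restore it?

The number of auxiliary variables has been examined by simulation [7, 12], and [11] develops association tests with high-dimensional auxiliary variables. Error bounds for high-dimensional regression with missing covariates are expressed through $\log d$ [5, 15, 21]. Bounds in terms of an effective rank exist for covariance estimation [1, 16], but they concern the operator norm, whereas screening needs control of every coordinate. Multiple testing with incomplete data is treated in [6] under a factor model. We know of no earlier result that attains the rate $w/\sqrt n$ with missing covariates and a general correlation structure, or that bounds from below the number of auxiliary covariates this requires.

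In this paper we answer the question for normal data with independent, response-dependent missingness. Marginal methods lose the benefit entirely, in order of magnitude. It can be recovered by arranging the auxiliary covariates in a chain and discarding some observed values. We match the resulting bounds with lower bounds for all rules whose auxiliary sets are fixed in advance.

The upper bounds combine Anderson's factored likelihood with generic chaining [19]. The lower bounds use the second moment method [13], the hitting-set argument of the sunflower lemma [8], and tree-indexed processes familiar from [19]. It is known that deletion *not* at random can imitate a shift of a normal mean [17, 4]. Here all deletion is at random, but among many columns some are deleted by chance as if it were not.

Section 2 presents the methods and theorems, and Section 3 works out two covariance structures. Section 4 discusses limitations. The theorems are proved in the Appendix.

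## 2 Sure Independence Screening with Auxiliary Covariates

Let $Y$ be the response, $\mathbf X=(X_1,\dots,X_d)$ the covariates and $\rho_j$ the correlation of $X_j$ with $Y$. Put $r_{ij}=1$ if $X_{ij}$ is missing and $r_{ij}=0$ otherwise. We use the following conditions.

**(C1)** The $n$ rows $(\mathbf X_i,Y_i)$ are independent draws from a nonsingular normal distribution, and $Y$ is always observed.

**(C2)** Given the complete data, the $r_{ij}$ are independent and equal 1 with probability $\pi_j(Y_i)$, where $p\le\pi_j\le1-p$ for a constant $p\in(0,1/2]$.

**(C3)** $d\ge3$ and $\log d\le n/(\log n)^2$.

Our estimators are invariant under changes of location and scale, so we take $Y$ standard normal. Write

$$X_j=\mu_j+\sigma_{j\cdot y}(\theta_jY+\xi_j),\qquad \rho_j=\theta_j/\sqrt{1+\theta_j^2},$$

where $\xi\sim N(0,\Omega)$ is independent of $Y$ and $\Omega$ is the correlation matrix of $\mathbf X$ given $Y$. The width is

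$$w(\Omega)=E\max_j|\xi_j|\in\big[\sqrt{2/\pi},\,2\sqrt{\log d}\,\big].$$

With complete data, the standardized errors of the $d$ regression slopes on $Y$ are, given the responses, $N(0,\Omega/(n\hat\sigma_y^2))$. Here $\hat\sigma_y^2$ is the sample variance of $Y$. Their maximum is of order $w(\Omega)/\sqrt n$, which we call the complete-data rate.

The auxiliary set of covariate $j$ is denoted by $\mathcal B_j$, with $j\notin\mathcal B_j$, and $S_j=\mathcal B_j\cup\{j\}$. For a set $C$ of covariates, $\tau(j\mid C)$ is the conditional standard deviation of $\xi_j$ given $(\xi_l)_{l\in C}$. In particular $\tau(j\mid\emptyset)=1$, and we write $\tau(j,k)=\tau(j\mid\{k\})=(1-\Omega_{jk}^2)^{1/2}$. The positive constants $c$ and $K$ may change from line to line.

### 2.1 The correlation coefficient when auxiliary covariates enter the likelihood

Let $\hat\rho_j^{\mathcal B}$ be the estimator of $\rho_j$ given by a consistent root of the observed-data likelihood equations for $(Y,X_{S_j})$. This is the second-stage estimator of [22] with the sets held fixed.

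**Theorem 2.1** *Assume C1, assume C2 with constant $\pi_j$, and let $Y$ be independent of $\mathbf X$. Fix $d$, $\Omega$ and sets with $|\mathcal B_j|\le\eta<d$. As $n\to\infty$, the vector $(\sqrt n\,\hat\rho_j^{\mathcal B})_{j\le d}$ converges in distribution to a centered normal vector $Z$ with*

$$E\max_j|Z_j|\ge c\,\Big\{p^{\eta+1}\log\frac d{\eta+1}\Big\}^{1/2},$$

*where $c$ is universal.*

The bound holds even when the covariates are nearly identical. An efficient estimator uses $X_{ij}$ in the rows where all its auxiliary covariates are missing. These rows differ from column to column, so each estimator acquires noise of its own. The estimators below discard such values. They give up efficiency for a single correlation, but they can share most of their error across $j$.

### 2.2 Sure Screening Threshold

Call a screening rule $\hat{\mathcal A}$ **$\eta$-local** if there are nonrandom sets with $|\mathcal B_j|\le\eta$ such that the decision on $j$ depends only on the responses and on the observed values and missingness indicators of the columns in $S_j$. The sets and decisions are otherwise arbitrary, and may use knowledge of $\Omega$ and the $\pi_j$.

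The rule **screens at level $t$** if, for all values of $(\mu_j,\sigma_{j\cdot y},\theta_j)_{j\le d}$,

$$P\big(\{j:|\rho_j|\ge t\}\subseteq\hat{\mathcal A}\subseteq\{j:\rho_j\ne0\}\big)\ge0.9 .$$

The first inclusion gives sure screening whenever the active covariates have correlations of at least $t$ in absolute value. Let $t_\eta(\Omega)$ be the infimum of the levels achieved by $\eta$-local rules.

A *ranking* is a bijection $R$ from the covariates to $\{1,\dots,d\}$. A *chain* for $j$ is a sequence of distinct covariates $j_0,\dots,j_m=j$ with $m\le\eta$. Define

$$\Gamma_\eta(\Omega)=\min_{R}\ \max_j\ \min_{\text{chains for }j}\ \max_{0\le i\le m}\ \tau(j\mid j_0,\dots,j_{i-1})\sqrt{\log(eR(j_i))}. \tag{1}$$

A good chain explains most of $\xi_j$ by covariates of low rank, which are shared with many other chains.

Given a chain, regress each $X_{j_i}$ on $(1,Y,X_{j_0},\dots,X_{j_{i-1}})$, using the rows in which $X_{j_0},\dots,X_{j_i}$ are all observed. This is Anderson's method after values have been discarded to make the pattern monotone [2, 14]. The fitted equations define a normal law for the chain given $Y$. Let $\hat\beta$ be the slope of $X_j$ on $Y$ in this law and $\hat v$ its conditional variance, and put

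$$\hat\rho_j=\hat\beta\hat\sigma_y\big/\big(\hat\beta^2\hat\sigma_y^2+\hat v\big)^{1/2}. \tag{2}$$

When $\Omega$ is unknown, split the sample in half. In the first half, take the rows where $C\cup\{j\}$ is observed and regress $X_j$ on $(1,Y,X_C)$ and on $(1,Y)$. Let $\hat\tau(j\mid C)^2$ be the ratio of the first residual sum of squares to the second. Choose the ranking and chains by solving (1) with $\hat\tau$ in place of $\tau$, and compute (2) on the second half. Estimates may be set arbitrarily if a regression has too few rows.

**Theorem 2.2** *Assume C1–C3. There are $c,K,n_0$, depending only on $p$ and $\eta$, such that for $n\ge n_0$ and every $\Omega$,*

$$c\,\Gamma_\eta(\Omega)/\sqrt n\ \le\ t_\eta(\Omega)\ \le\ K\,\Gamma_\eta(\Omega)/\sqrt n .$$

*Moreover, for $1\le u\le cn/\log d$ the split-sample estimator satisfies*

$$P\Big(\max_j|\hat\rho_j-\rho_j|>K\,\Gamma_\eta(\Omega)\sqrt{u/n}\Big)\le3e^{-u}.$$

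Note that $\Gamma_0(\Omega)=\sqrt{\log(ed)}$ for every $\Omega$. Thus no rule that thresholds a marginal statistic gains more than a constant factor from correlation among the covariates. This includes the complete-pairs and maximum likelihood correlations.

### 2.3 Two-Stage Chained Screening

The estimator above needs rows in which a whole chain is observed, so its constants deteriorate as $\eta$ grows. The following method uses only pairs of covariates. Let $k^*$ be the least integer $k$ with $2^{2^k}\ge d$.

1. On the first half of the sample compute $\hat\tau(j,k)$ for all pairs, and replace it by the shortest-path metric that it generates.

2. Choose sets of covariates $N_0,\dots,N_{k^*}$ with $|N_0|=1$, $|N_k|\le2^{2^k}$ and $N_{k^*}=\{1,\dots,d\}$. They should minimize $\max_j\sum_k2^{k/2}\hat\tau(j,N_k)$ up to a universal factor, where $\hat\tau(j,N)=\min_{l\in N}\hat\tau(j,l)$.

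3. For each $j$, choose $m\le\eta$ and levels $0\le k_0<\dots<k_m=k^*$ that minimize
$$Q_j=2^{k_0/2}+\sum_{i=1}^m2^{k_i/2}\,\hat\tau(j,N_{k_{i-1}}).$$
Let $j_i$ be a point of $N_{k_i}$ nearest to $j$, so that $j_m=j$.

4. On the second half, regress $X_{j_0}$ on $(1,Y)$ to obtain a slope $\hat\beta_0$ and a mean squared residual $\hat v_0$.

5. For $i=1,\dots,m$, regress $X_{j_i}$ on $(1,Y,X_{j_{i-1}})$ in the second-half rows where both covariates are observed. Let $\gamma_i$ and $b_i$ be the coefficients of $Y$ and $X_{j_{i-1}}$, and $s_i^2$ the mean squared residual. Set
$$\hat\beta_i=b_i\hat\beta_{i-1}+\gamma_i,\qquad\hat v_i=b_i^2\hat v_{i-1}+s_i^2 .$$
If $j_i=j_{i-1}$, carry the previous values forward.

6. Compute $\hat\rho_j$ from (2) with $\hat\beta=\hat\beta_m$ and $\hat v=\hat v_m$.

Step 2 can be done in polynomial time by [3], as explained in the Appendix, and Step 3 is a dynamic program. For $1\le w\le\sqrt{\log d}$ define

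$$\Lambda=\Big(\frac{\log d}{w^2}\Big)^{1/(\eta+1)},\qquad \psi=\frac{w\,\Lambda^{1/2}}{\min\{\eta+1,\,1+\log\Lambda\}} .$$

**Theorem 2.3** *Assume C1–C3. There are $c,K,n_0$, depending only on $p$, such that the following hold for $n\ge n_0$, all $\eta\ge0$ and all $1\le w\le\sqrt{\log d}$.*

*(a) If $w(\Omega)\le2w$ and $1\le u\le cn/\log d$, the estimator of Steps 1–6 satisfies*

$$P\Big(\max_j|\hat\rho_j-\rho_j|>K\psi\sqrt{u/n}\Big)\le3e^{-u}.$$

*(b) The worst-case threshold satisfies*

$$c\,\psi/\sqrt n\ \le\ \sup_{\Omega:\,w(\Omega)\le w}t_\eta(\Omega)\ \le\ K\psi/\sqrt n .$$

For fixed $\eta$, $\psi^2$ is of order $(w^2)^{\eta/(\eta+1)}(\log d)^{1/(\eta+1)}$. This is a weighted geometric mean of the effective and actual log-dimensions. For bounded $w$, allowing $0,1,2,\dots$ auxiliary covariates gives $\psi$ of order

$$(\log d)^{1/2},\quad(\log d)^{1/4},\quad(\log d)^{1/6},\ \dots$$

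If $\eta\ge\log\log d$, then $\Lambda\le e$. Part (a) with $w=\max\{1,w(\Omega)/2\}$ then gives the complete-data rate for every $\Omega$. Conversely, $\psi/w$ is bounded only if $\Lambda$ is, which requires $\eta+1\ge c\log(\log d/w^2)$.

**Remark 1** The loss in (b) is not caused by the demand that no uncorrelated covariate be retained. When $\Lambda\ge4e/p^2$, the lower bound still holds if the rule may retain up to $d^{1/8}/16$ of them. This is shown in the proof.

## 3 Examples

We evaluate (1) for the two families of covariance structures simulated in [22], here taken as $\Omega$ and with correlations allowed to approach 1.

**Constant correlation.** Let $\Omega_{jk}=1-\delta^2$ for $j\ne k$, where $0<\delta\le1$. Starting every chain at the covariate of rank 1 gives $\Gamma_1\le\max\{1,\delta\sqrt{2\log(ed)}\}$. On the other hand, $\tau(j\mid C)\ge\delta$ whenever $j\notin C$, so the covariate of rank $d$ forces $\Gamma_\eta\ge\max\{1,\delta\sqrt{\log(ed)}\}$. Both bounds are of order $w(\Omega)$. One auxiliary covariate, common to all $j$, therefore attains the complete-data rate.

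**Exponential decay.** Let $\Omega_{jk}=e^{-|j-k|/d}$, as for increasingly dense markers on a fixed segment. The width is bounded, since $\xi$ samples an Ornstein–Uhlenbeck process on $[0,1]$. For fixed $\eta$ and large $d$,

$$\Gamma_\eta(\Omega)^2\asymp\log_{(\eta+1)}d,$$

where $\log_{(k)}$ is the $k$-fold iterated logarithm. Each auxiliary covariate thus takes one more logarithm.

For the upper bound, rank the covariates by repeatedly taking the one farthest from those already ranked. Every $j$ is then within distance $d/R$ of some $l$ among the first $R$, so that $\tau(j,l)^2\le2/R$. Put $R_\eta=d$ and $R_{i-1}=\lceil\log(eR_i)\rceil$. Let $j_i$ be the nearest to $j$ among the first $R_i$, omitting repetitions. The first term in (1) is at most $\sqrt{\log(eR_0)}$ and the others are at most $\sqrt2$.

For the lower bound, take an optimal ranking and put $K=16(\eta+1)$, $R_0=\exp(\Gamma_\eta^2)$ and $R_{i+1}=\exp(K\Gamma_\eta^2R_i)$. Suppose that $R_\eta\le4d/K$. For each $i\le\eta$, at most $8d/K$ covariates lie within distance $2d/(KR_i)$ of one with rank at most $R_i$. Some $j$ avoids all these neighborhoods. By the Markov property, its conditional variance given the covariates of rank at most $R_i$ is at least $\tanh\{2/(KR_i)\}\ge1/(KR_i)$.

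Induction along the best chain for $j$ now gives $R(j_i)\le R_i$. Hence $R(j)\le R_\eta$, which contradicts the choice of $j$. It follows that $KR_\eta>d$. Since $\log\{(KR_{i+1})^3\}\le(KR_i)^3$, we obtain $\log_{(\eta+1)}d\le3\Gamma_\eta^2+3\log K$.

## 4 Discussion

Under C1–C3, scattered missing values make marginal screening pay for the full dimension even when the covariates are nearly redundant. Auxiliary covariates remove this cost if they are shared in a hierarchy. In the worst case, each one lowers the exponent of $\log d$ by the amount given in Theorem 2.3.

The lower bounds concern sets fixed in advance, possibly by an oracle that knows $\Omega$. They do not cover randomized sets, or sets chosen from the screening sample as in [22]. Some restriction is needed, since a set chosen from all the data could encode the decision itself. They also concern separate decisions, such as thresholding, and not the retention of a fixed number of top-ranked covariates.

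Our results give orders of magnitude. With the fixed correlations simulated in [22], the width is of order $\sqrt{\log d}$ and only constants are at stake. We have not optimized the dependence on $p$ or studied finite-sample performance.

## 5 Appendix

By invariance we take $\mu_j=0$ and $\sigma_{j\cdot y}=1$ throughout.

### Proof of Theorem 2.1

Parametrize the model for $(Y,X_{S_j})$ by the law of $Y$ and by the intercepts, slopes and covariance of $X_{S_j}$ given $Y$. Let $O\subseteq S_j$ be the observed set in a row, and let $W_O$ be the inverse of $\Omega_{OO}$ padded with zeros.

At zero slopes, the score for the slopes is $YW_O\xi_{S_j}$. Because $Y$ is independent of $(O,\xi)$, this score is orthogonal to all the others, and its covariance is $EW_O$. Thus $\hat\rho_j^{\mathcal B}$ has influence function

$$f_j=Y\,(VW_O\xi_{S_j})_j,\qquad V=(EW_O)^{-1}.$$

The central limit theorem gives the limit $Z$, with $E(Z_j-Z_k)^2=E(f_j-f_k)^2$. Since $W_O\preceq\Omega_{S_jS_j}^{-1}$, we have $V_{jj}\ge1$.

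With probability at least $p^\eta$ all of $\mathcal B_j$ is missing, and then $f_j=(1-r_j)V_{jj}Y\xi_j$. If $j\notin S_k$, then $f_k$ does not depend on $r_j$. Taking the conditional variance over $r_j$ gives

$$E(f_j-f_k)^2\ge p^\eta\pi_j(1-\pi_j)\ge p^{\eta+1}/2 .$$

The pairs with both $j\in\mathcal B_k$ and $k\in\mathcal B_j$ form a graph of maximum degree at most $\eta$. It has an independent set of size at least $d/(\eta+1)$. On this set apply Sudakov's inequality: $M$ centered jointly normal variables at pairwise $L^2$ distance at least $\delta$ have expected maximum at least $c\delta\sqrt{\log M}$. ∎

### Two lemmas

**Lemma 1** *Let $T$ be a set of at most $k$ covariates, and let $e_0,\dots,e_m$, with $m<k$, be independent standard normal linear functions of $\xi$. In one half of the sample, regress $e_m$ on $(1,Y,e_0,\dots,e_{m-1})$ using the rows where $T$ is observed. Let $s^2$ be the mean squared residual. For $1\le x\le cn$, with probability at least $1-e^{-x}$, all coefficients and $s^2-1$ are at most $K\sqrt{x/n}$ in absolute value. The constants depend only on $p$ and $k$.*

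*Proof* Let $I$ indicate that $T$ is observed and let $U=(1,Y,e_0,\dots,e_m)^\top$. We have $E(IUU^\top)\succeq p^k\,\mathrm{Id}$. Since $(I,Y)$ is independent of $\xi$, the last row of this matrix is $(0,\dots,0,EI)$. The entries of $IUU^\top$ are subexponential. By Bernstein's inequality, their sample means are all within $K\sqrt{x/n}$ of their expectations with the stated probability. The coefficients and $s^2-1$ are Lipschitz functions of these means in a fixed neighborhood of the expectations, and vanish at the expectations. ∎

We record three consequences, for $1\le u\le cn/\log d$ and $n\ge n_0$.

*(i) First stage.* The ratio $\hat\tau(j\mid C)^2/\tau(j\mid C)^2$ is a quotient of two quantities $s^2$ from Lemma 1, with $T=C\cup\{j\}$. Take $x$ to be a small multiple of $n$, and use a union bound and C3. With probability at least $1-e^{-u}$,

$$\tfrac12\tau(j\mid C)\le\hat\tau(j\mid C)\le2\tau(j\mid C)\quad\text{for all }|C|<k,\ j\notin C. \tag{3}$$

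*(ii) Second stage.* Fix a ranking that does not depend on the second half. Attach one regression to each ordered tuple of at most $k$ distinct covariates. At most $kR^k$ tuples have largest rank $R$, and for these we take $x=(k+2)u\log(eR)$. Summing over $R$ shows that, with probability at least $1-e^{-u}$, Lemma 1 holds for all tuples at once with the bound

$$K\sqrt{u\log(eR)/n}. \tag{4}$$

*(iii) From slopes to correlations.* With probability at least $1-e^{-u}$ we have $|\hat\sigma_y^2-1|\le K\sqrt{u/n}$. If $|\hat\beta-\theta_j|$, $|\hat v-1|$ and $|\hat\sigma_y^2-1|$ are at most $\varepsilon$, then (2) satisfies

$$|\hat\rho_j-\rho_j|\le4\varepsilon. \tag{5}$$

This is trivial for $\varepsilon\ge1/2$. Otherwise, write $\hat\rho_j=F(\hat\beta\hat\sigma_y/\sqrt{\hat v})$ with $F(x)=x/\sqrt{1+x^2}$, and use $|F'(x)|\le1$ and $|xF'(x)|\le1$.

For the lower bounds, let $P_0$ be the model with $\theta=0$, and fix an $\eta$-local rule and a nonempty set $J$ of covariates. Suppose that for each $j\in J$ we are given:

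- sets $S_j\supseteq T_0\supseteq\dots\supseteq T_H$ and numbers $h_0,\dots,h_H\ge0$;
- independent standard normal variables $z_0,\dots,z_H$, jointly normal with $\xi$, such that $z_k$ is uncorrelated with $\xi_l$ for all $l\in S_j\setminus T_k$.

The vector of all these variables and $\xi$ is independent of $(Y,r)$. For one row, put $M_{-1}=1$ and

$$M_k=\exp\Big\{\sum_{i\le k}\big(h_iYz_i-\tfrac12h_i^2Y^2\big)\Big\},\qquad I_k=\prod_{l\in T_k}r_l,\qquad q_k=E(I_k\mid Y),$$

$$g_j=1+\sum_{k=0}^H(M_k-M_{k-1})(1-I_k/q_k).$$

The form of $g_j$ is modeled on augmented weighting for monotone coarsening [20]. Let $P_j$ be the model with the same $\Omega$ and with $\theta=\sum_kh_k\mathrm{Cov}(\xi,z_k)$.

**Lemma 2** *Let $n\ge20$, and suppose that for each $j\in J$*

$$\sum_kh_k\,p^{-|T_k|}\le\frac1{100\log n}. \tag{6}$$

*If $P_0(\hat{\mathcal A}=\emptyset)\ge0.9$ and $P_j(j\in\hat{\mathcal A})\ge0.9$ for all $j\in J$, then*

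$$\mathcal V:=\frac1{|J|^2}\sum_{j,j'\in J}\big\{(E_0g_jg_{j'})^n-1\big\}\ge\frac13 .$$

*Proof* Weighting a row by $M_H$ turns $P_0$ into $P_j$. Fix $Y$ and $r$, and let $\bar k$ be the largest $k$ with $I_k=0$, or $-1$ if there is none. For $k>\bar k$ all of $T_k$ is missing. Hence $(z_k)_{k>\bar k}$ is independent of $z_0,\dots,z_{\bar k}$ and the observed entries in $S_j$. Integrating it out turns both $M_H$ and $g_j$ into $M_{\bar k}$.

Let $G_j$ be the product of the $g_j$ over the $n$ rows. Since the rows are independent and the rule is local,

$$P_j(j\in\hat{\mathcal A})=E_0\big[G_j\,1\{j\in\hat{\mathcal A}\}\big],\qquad E_0G_j=1 .$$

The weight $G_j$ can be negative, so we bound its negative part. Put $\alpha=2\log n$ and $x_k=h_kYz_k-h_k^2Y^2/2$. Then

$$|M_k-M_{k-1}|\le|x_k|(M_k+M_{k-1}),\qquad\|x_k\|_{2\alpha}\le4\alpha h_k .$$

By (6),

$$E_0M_k^{2\alpha}=\Big\{1-2\alpha(2\alpha-1)\sum_{i\le k}h_i^2\Big\}^{-1/2}\le2 .$$

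As $|1-I_k/q_k|\le p^{-|T_k|}$, Hölder's inequality gives $\|g_j-1\|_\alpha\le16\alpha\sum_kh_kp^{-|T_k|}\le1/e$. Therefore $E_0g_j^-\le E_0|g_j-1|^\alpha\le n^{-2}$, and

$$E_0G_j^-=\tfrac12\{(1+2E_0g_j^-)^n-1\}\le2/n .$$

Now $G_j1\{j\in\hat{\mathcal A}\}\le G_j1\{\hat{\mathcal A}\ne\emptyset\}+G_j^-$. The average of the $G_j$ over $J$ has mean 1 and variance $\mathcal V$. Averaging and taking expectations gives

$$0.9\le0.1+\sqrt{\mathcal V}+2/n, \tag{7}$$

which proves the lemma. ∎

To compute $\mathcal V$ we use the following identity from C2, where primes refer to $j'$:

$$E\big[(1-I_k/q_k)(1-I'_{k}/q'_{k})\mid Y\big]=\prod_{l\in T_k\cap T_k'}\pi_l(Y)^{-1}-1\ \in\ \big[0,\ p^{-|T_k\cap T_k'|}-1\big]. \tag{8}$$

Only covariates shared by the two decisions contribute.

### Proof of Theorem 2.2

**Upper bound.** Use (i)–(iii) with $k=\eta+1$. By (3), the chosen ranking and chains have true cost at most $4\Gamma_\eta$ in (1). Fix a chain and let $e_0,\dots,e_m$ be the Gram–Schmidt orthonormalization of $\xi_{j_0},\dots,\xi_{j_m}$. Then

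$$\xi_j=\sum_ia_ie_i,\qquad\|a\|=1,\qquad|a_i|\le\tau(j\mid j_0,\dots,j_{i-1}).$$

The fit commutes with the triangular change of variables from $(Y,X_{j_0},\dots,X_{j_m})$ to $(Y,e)$. In the new variables the fitted law is

$$e=\text{const}+\gamma Y+Ae+D\zeta,$$

with $A$ strictly lower triangular, $D$ diagonal and $\zeta$ standard normal. By (4), the entries in row $i$ of $\gamma$, $A$ and $D-\mathrm{Id}$ are bounded by

$$\varepsilon_i=K\Big\{\frac un\log\Big(e\max_{l\le i}R(j_l)\Big)\Big\}^{1/2}\le1 .$$

Put $B=(\mathrm{Id}-A)^{-1}=\mathrm{Id}+AB$, whose entries are bounded in terms of $\eta$. Row $i$ of $B\gamma$ and of $BD-\mathrm{Id}$ is then $O(\varepsilon_i)$. Since $\hat\beta-\theta_j=a^\top B\gamma$ and $\hat v=\|a^\top BD\|^2$, both $|\hat\beta-\theta_j|$ and $|\hat v-1|$ are at most $K\sum_i|a_i|\varepsilon_i$. The conditional standard deviations decrease along the chain, so this sum is at most $K\Gamma_\eta\sqrt{u/n}$. Now (5) gives the tail bound.

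If $\tau$ replaces $\hat\tau$, the chains are nonrandom and the same bound holds. Take $u=4$ and call the error bound $\varepsilon$. The rule $\{j:|\hat\rho_j|>\varepsilon\}$ is $\eta$-local and screens at level $3\varepsilon$.

**Lower bound.** Let an $\eta$-local rule screen at level $t$. As $\Gamma_\eta\le\sqrt{\log(ed)}\le\sqrt n$, we may assume $t\le1/2$. Put $\Delta=K_1nt^2$, with $K_1=K_1(p,\eta)$ large.

*Claim.* Let $C$ and $J$ be sets of covariates and let $\delta>0$. If $\tau(j\mid C)\ge\delta$ for all $j\in J$ and the sets $S_j\setminus C$, $j\in J$, are pairwise disjoint, then $\log(1+|J|)\le\Delta/\delta^2$.

We may suppose that $J\ne\emptyset$ and $\Delta/\delta^2<\log(1+d)$. Apply Lemma 2 with $H=0$, $T_0=S_j\setminus C$ and $h_0=2t/\tau(j\mid C)$. Let $z_0$ be the standardized residual of $\xi_j$ on $(\xi_l)_{l\in C}$. Under $P_j$ we have $\theta_j=2t$, so $\rho_j\ge t$. Condition (6) follows from $h_0^2\le4\log(1+d)/(K_1n)$ and C3.

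By (8), $E_0g_jg_{j'}=1$ for $j\ne j'$, while $E_0g_j^2\le1+2h_0^2p^{-\eta-1}$. With $x=8nt^2p^{-\eta-1}/\delta^2$, Lemma 2 gives

$$1+|J|\le1+3(e^x-1)\le e^{3x},$$

which proves the claim. Taking $C=\emptyset$, $\delta=1$ and $|J|=1$ shows that $\Delta\ge\log2$.

For each $C$ and integer $a\ge0$, take a maximal set $J$ as in the claim with $\delta=2^{-a}$, and let $F(C,a)=\bigcup_{j\in J}(S_j\setminus C)$. This set has at most $(\eta+1)\exp(4^a\Delta)$ elements. By maximality it meets $S_j\setminus C$ whenever $\tau(j\mid C)\ge2^{-a}$.

Let $U_a$ be the set of covariates occurring in some sequence $j_0,\dots,j_m$, with $m\le\eta$, in which every $j_i$ belongs to $\bigcup_{a'\le a}F(\{j_0,\dots,j_{i-1}\},a')$. Counting these sequences gives

$$|U_a|\le(\eta+1)\big\{(a+1)(\eta+1)e^{4^a\Delta}\big\}^{\eta+1},\qquad\text{so}\qquad\log(e|U_a|)\le K4^a\Delta .$$

The sets $U_a$ increase with $a$. Choose a ranking in which each is an initial segment.

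Given $j$, build a chain as follows. With $C=\{j_0,\dots,j_{i-1}\}$, let $a_i$ be the least $a\ge0$ such that $\tau(j\mid C)\ge2^{-a}$. Pick $j_i\in F(C,a_i)\cap(S_j\setminus C)$, and stop when $j$ is picked. This takes at most $|S_j|\le\eta+1$ picks. The $a_i$ are nondecreasing, so $j_i\in U_{a_i}$. Since $\tau(j\mid C)<2^{1-a_i}$,

$$\tau(j\mid j_0,\dots,j_{i-1})^2\log(eR(j_i))\le4K\Delta .$$

Hence $\Gamma_\eta^2\le Knt^2$. ∎

### Proof of Theorem 2.3

**Part (a).** Use (i)–(iii) with $k=2$. The function $\tau(j,l)$ is a metric, being the operator-norm distance between the projections onto $\xi_j$ and $\xi_l$ in $L^2$. Hence (3) survives the shortest-path step. Also $\tau(j,l)\le\|\xi_j-\xi_l\|_2$.

The majorizing measure theorem [19] provides sets with $|N_0|=1$ and $|N_k|\le2^{2^k}$ such that

$$\max_j\sum_k2^{k/2}\min_{l\in N_k}\|\xi_j-\xi_l\|_2\le KE\max_j\xi_j .$$

The sets of Step 2 therefore satisfy

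$$\max_j\sum_k2^{k/2}\hat\tau(j,N_k)\le Kw. \tag{9}$$

To compute them, use [3, Theorem 1.3]. For a finite metric space it finds, in polynomial time, a rooted spanning tree with positive edge weights $\kappa_e$ summing to at most $1/2$. The largest sum of $\mathrm{length}(e)\sqrt{\log(1/\kappa_e)}$ along a path to the root is within a universal factor of the optimum in Step 2. Let $N_0$ be the root. For $0<k<k^*$, let $N_k$ consist of the root and the lower endpoints of the edges with $\kappa_e\ge2^{-2^k}$. The path from $j$ up to $N_k$ uses only edges with $\kappa_e<2^{-2^k}$, and summing over $k$ gives the required approximation.

*Error along a chain.* Rank the covariates by their first appearance in $N_0,N_1,\dots$. By (4), the bound of Lemma 1 at step $i$ is $\varepsilon_i=K\sqrt{u2^{k_i}/n}$. The levels are distinct and $2^{k^*}\le3\log d$, so $\sum_i\varepsilon_i^2\le1$ when $c$ is small.

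Write $\xi_{j_i}=\omega\xi_{j_{i-1}}+\tau_ie$, where $\tau_i=\tau(j_{i-1},j_i)$ and $\omega^2+\tau_i^2=1$. Let $\gamma^\circ$, $b^\circ$ and $s^{\circ2}$ come from the regression of $e$ on $(1,Y,\xi_{j_{i-1}})$. Then $b_i=\omega+\tau_ib^\circ$ and $s_i^2=\tau_i^2s^{\circ2}$, and

$$\hat\beta_i-\theta_{j_i}=b_i(\hat\beta_{i-1}-\theta_{j_{i-1}})+\tau_i\gamma^\circ,\qquad \hat v_i-1=b_i^2(\hat v_{i-1}-1)+(b_i^2+s_i^2-1).$$

The last term in each recursion is at most $4\tau_i\varepsilon_i$ in absolute value. By the Cauchy–Schwarz inequality $b_i^2\le1+\varepsilon_i^2$, so products of the multipliers are bounded by $\exp(1)$. With (5), this gives

$$|\hat\rho_j-\rho_j|\le K\Big(\varepsilon_0+\sum_{i\ge1}\tau_i\varepsilon_i\Big)\le KQ_j\sqrt{u/n}.$$

The last step uses $\tau_i\le2\hat\tau(j,N_{k_{i-1}})+2\hat\tau(j,N_{k_i})$ and $\hat\tau(j,N_{k^*})=0$.

*Choice of levels.* It remains to show that $Q_j\le K\psi$. For $\eta=0$ this is $2^{k^*}\le3\log d$. For $\eta\ge1$, put $s=\lceil\log_2\Lambda\rceil+4$ and $\nu=\min\{\eta+1,s\}$. Let $a_k=2^{k/2}\hat\tau(j,N_k)$ for $0\le k\le k^*$, and $a_k=2^{k/2}$ for $k<0$. By (9), $\sum_ka_k\le Kw$.

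The $\nu$ progressions $\{k^*-is+o:1\le i\le\eta\}$, for $o=0,\dots,\nu-1$, are disjoint. On one of them the $a_k$ sum to at most $Kw/\nu$. Take as levels its nonnegative terms followed by $k^*$. The gaps are at most $s$, so the sum in $Q_j$ is at most $K2^{s/2}w/\nu$.

If the progression has a negative term and $k$ is the largest one, then $2^{k_0/2}\le2^{s/2}a_k$ obeys the same bound. Otherwise $k_0\le k^*-\eta s+\eta$, so that

$$2^{k_0}\le3w^2\Lambda\,8^{-\eta}\le3w^2\Lambda/\nu^2 .$$

In both cases $Q_j\le Kw\Lambda^{1/2}/\nu\le K\psi$.

**Part (b).** The upper bound follows by using $\tau$ in place of $\hat\tau$, as in Theorem 2.2. For the lower bound, suppose first that $\Lambda\ge4e/p^2$. Put

$$H=\eta+\Big\lceil\frac{\eta+1}{\log\Lambda}\Big\rceil,\qquad\lambda=\Big(\frac{\log d}{w^2}\Big)^{1/H},\qquad L_k=\frac{w^2\lambda^k}4 .$$

Since $\log\lambda=\log\Lambda-(H-\eta-1)(\log\Lambda)/H$ and $H\le2(\eta+1)$,

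$$\lambda\ge\frac\Lambda e\ge\frac4{p^2}\ge16,\qquad\frac{H-\eta}H\ge\frac1{2\min\{\eta+1,\log\Lambda\}}. \tag{10}$$

*The design.* Take a rooted tree with levels $0,\dots,H$, in which each node of level $k-1$ has $\lceil e^{L_k}\rceil$ children. Level $k$ has at most $e^{4L_k}$ nodes, so there are at most $d$ leaves. Attach independent standard normal variables to the nodes. For a leaf $j$, let $z_0,\dots,z_H$ be those on its path from the root, and set

$$\xi_j=\sum_{k=0}^H\delta_kz_k,\qquad\delta_k=\frac{\lambda^{-k/2}}{10H}\ \ (k\ge1),\qquad\delta_0=\Big(1-\sum_{k\ge1}\delta_k^2\Big)^{1/2}\ge\frac1{10H}.$$

The expected maximum absolute value on level $k\ge1$ is at most $3\sqrt{L_k}$. The leaves therefore have width at most $0.8+0.15w<w$. Let each remaining covariate be $\sqrt{1-\epsilon^2}\,z_0$ plus $\epsilon$ times a new standard normal variable. For small $\epsilon>0$, the matrix $\Omega$ is nonsingular and $w(\Omega)\le w$.

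*The alternatives.* Fix an $\eta$-local rule, let $J$ be the set of leaves, and take $j\in J$. The *depth* of a covariate $l$ relative to $j$ is the largest $k$ such that $\xi_l$ involves $z_k$. Let $T_k$ consist of the elements of $S_j$ of depth at least $k$. Call level $k$ *free* if, for every $i\in[k,H]$, at most $i-k$ elements of $S_j$ have depth in $[k,i]$. Level $H$ is not free, because $j$ has depth $H$.

There are at least $H-\eta$ free levels. To see this, let $f(k)$ be $k$ minus the number of elements of $S_j$ of depth less than $k$. Then $f(0)=0$, $f(H+1)\ge H-\eta$ and $f(k+1)\le f(k)+1$. Level $k$ is free exactly when all later values of $f$ exceed $f(k)$. For each $v=0,\dots,H-\eta-1$, the last $k$ with $f(k)\le v$ has $f(k)=v$ and is free.

Put $h_k=(p/100)\sqrt{L_{k+1}/n}$ on free levels and $h_k=0$ on the others. On a free level $|T_k|\le H-k$, so

$$\sum_kh_kp^{-|T_k|}\le\frac1{100}\sqrt{\frac{L_H}n}\sum_{i\ge0}(p\sqrt\lambda)^{-i}\le\frac1{100}\sqrt{\frac{\log d}n}.$$

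Thus (6) holds by C3. Under $P_j$ we have $\theta_j=\sum_k\delta_kh_k\le1$, and by (10)

$$\rho_j\ge\frac{\theta_j}2\ge c\,\frac{H-\eta}H\,\frac{w\sqrt\lambda}{\sqrt n}\ge\frac{c\,\psi}{\sqrt n}. \tag{11}$$

*The second moment.* Let the paths of $j$ and $j'$ agree exactly up to level $\ell$, with $\ell=H$ if $j=j'$. Consider the conditional mean, given $Y$, of $(M_k-M_{k-1})(M'_{k'}-M'_{k'-1})$.

If $k>k'$, or if $k=k'>\ell$, then $z_k$ does not occur in the second factor, and integrating it out gives zero. The case $k<k'$ is symmetric. So only $k=k'\le\ell$ contributes, and only when $k$ is free for both leaves. The conditional mean is then

$$\exp\Big(Y^2\sum_{i<k}h_ih_i'\Big)\big(e^{h_k^2Y^2}-1\big),$$

which is nonnegative and has expectation at most $2h_k^2$.

No covariate has depth greater than $\ell$ relative to both leaves. For such a level $k$, freeness therefore gives $|T_k\cap T_k'|\le2(\ell-k)$. By (8),

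$$0\le n(E_0g_jg_{j'}-1)\le\frac{2p^2}{10^4}\sum_{k<\ell}L_{k+1}\,p^{-2(\ell-k)}\le\frac{L_\ell}2,$$

and the sum is empty when $\ell=0$. The proportion of pairs with a given $\ell\ge1$ is at most $e^{-L_\ell}$. Since $L_\ell\ge16^\ell/4$,

$$\mathcal V\le\sum_{\ell\ge1}e^{-L_\ell/2}<0.14 .$$

By Lemma 2 and (11), the rule does not screen at level $c\psi/\sqrt n$.

For Remark 1, put $D=d^{1/8}/16$ and replace $\{\hat{\mathcal A}\ne\emptyset\}$ by $\{|\hat{\mathcal A}|>D\}$ in the derivation of (7). We have $E_0G_j^2\le e^{L_H/2}$ and $|J|\ge e^{L_H}=d^{1/4}$. By the Cauchy–Schwarz inequality, the event $\{|\hat{\mathcal A}|\le D\}$ adds at most $(De^{L_H/2}/|J|)^{1/2}\le1/4$ to the right side, which stays below $0.9$.

*The case $\Lambda<4e/p^2$.* Here $\psi\le Kw$. Let $N=1$ if $w<2$, and $N=\lfloor e^{w^2/4}\rfloor$ otherwise. Take $\xi_1,\dots,\xi_N$ independent, and let the other covariates be close enough to $\xi_1$ that $w(\Omega)\le w$, keeping $\Omega$ nonsingular.

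Put $h=w/(10\sqrt n)$. For $j\le N$ let $P_j$ have $\theta=h\,\mathrm{Cov}(\xi,\xi_j)$, so that $\rho_j\ge h/2$. The complete-data likelihood ratios

$$G_j=\prod_{i=1}^n\exp\big(hY_i\xi_{ij}-\tfrac12h^2Y_i^2\big)$$

are positive and uncorrelated under $P_0$. Their average has variance at most $(e^{w^2/50}-1)/N<0.1$. Inequality (7) applies to these weights as well, so no rule screens at level $h/2$. As $h/2\ge c\psi/\sqrt n$, the proof is complete. ∎

## References

1. Abdalla, P. (2024). Covariance estimation under missing observations and $L_4$–$L_2$ moment equivalence. Electronic Journal of Statistics, 18.
2. Anderson, T. W. (1957). Maximum likelihood estimates for a multivariate normal distribution when some observations are missing. Journal of the American Statistical Association, 52:200–203.
3. Borst, S., Dadush, D., Olver, N., and Sinha, M. (2020). Majorizing measures for the optimizer. arXiv:2012.13306.
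4. Caramanis, C., Kalavasis, A., and Kouridakis, A. (2026). Statistical obstructions and algorithms in learning with partial missingness. arXiv:2612.36050.
5. Chandrasekher, K. A., El Alaoui, A., and Montanari, A. (2020). Imputation for high-dimensional linear regression. arXiv:2001.09180.
6. Choi, J., Kwon, H., and Liao, Y. (2023). Inference for low-rank models without estimating the rank. arXiv:2311.16440.
7. Collins, L. M., Schafer, J. L., and Kam, C.-M. (2001). A comparison of inclusive and restrictive strategies in modern missing data procedures. Psychological Methods, 6:330–351.
8. Erdős, P. and Rado, R. (1960). Intersection theorems for systems of sets. Journal of the London Mathematical Society, 35:85–90.
9. Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. Journal of the Royal Statistical Society, Series B, 70:849–911.
10. Fan, J., Shao, Q.-M., and Zhou, W.-X. (2018). Are discoveries spurious? Distributions of maximum spurious correlations and their applications. The Annals of Statistics, 46:989–1017.
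11. Feng, J. (2022). Association tests with incomplete covariates and high-dimensional auxiliary variables. PhD thesis, The Hong Kong Polytechnic University.
12. Hardt, J., Herke, M., and Leonhart, R. (2012). Auxiliary variables in multiple imputation in regression with missing X: a warning against including too many in small sample research. BMC Medical Research Methodology, 12:184.
13. Ingster, Y. I. and Suslina, I. A. (2003). Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer.
14. Little, R. and Rubin, D. (2002). Statistical Analysis with Missing Data. Wiley.
15. Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. The Annals of Statistics, 40:1637–1664.
16. Lounici, K. (2014). High-dimensional covariance matrix estimation with missing observations. Bernoulli, 20:1029–1058.
17. Ma, T., Verchand, K. A., Berrett, T. B., Wang, T., and Samworth, R. J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.
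18. Nyholt, D. R. (2004). A simple correction for multiple testing for single-nucleotide polymorphisms in linkage disequilibrium with each other. American Journal of Human Genetics, 74:765–769.
19. Talagrand, M. (2005). The Generic Chaining. Springer.
20. Tsiatis, A. A. (2006). Semiparametric Theory and Missing Data. Springer.
21. Wang, Y., Wang, J., Balakrishnan, S., and Singh, A. (2017). Rate optimal estimation and confidence intervals for high-dimensional regression with missing covariates. arXiv:1702.02686.
22. Zambom, A. Z. and Matthews, G. J. (2019). Sure independence screening in the presence of missing data. Statistical Papers. doi:10.1007/s00362-019-01115-w.
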